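\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\seq}[1]{\left<#1\right>}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{On a penalization proof of LP duality for optimal control problems for jump-diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Serrano's theorem that the value of a discounted control problem for jump-diffusions with bounded Lipschitz data is at most the value of its dual linear program. For test functions with bounded first and second derivatives, the control problem and the primal and dual programs therefore have the same value. We turn the state argument of the coefficients into a free control and penalize its distance to the state. The new dynamics commute with translations, so one convolution yields a smooth sub-solution. Neither viscosity solutions nor approximation schemes are used.
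\end{abstract}

\section{Introduction}

This note concerns the linear programming (LP) formulation of discounted control problems for jump-diffusions with bounded Lipschitz data. The occupation measure of a controlled process satisfies a linear constraint, and minimizing the cost under this constraint alone is a linear program. Its value $\rho$, the value $\rho^*$ of its dual and the value $V$ of the control problem satisfy $\rho^*\le\rho\le V$. The difficult inequality is $V\le\rho^*$. It asks for smooth sub-solutions of the Hamilton-Jacobi-Bellman (HJB) equation that are close to $V$, although $V$ itself need not be differentiable.

Duality theorems of this kind were proved by Fleming and Vermes \cite{fv} for diffusions and by Vinter \cite{vinter} for deterministic systems. Stockbridge \cite{stock}, Bhatt and Borkar \cite{bb} and Kurtz and Stockbridge \cite{ks} established LP formulations for martingale problems with relaxed controls. Buckdahn, Goreac and Quincampoix \cite{bgq} treated diffusions by means of viscosity solutions, and Serrano \cite{serrano} extended their approach to jump-diffusions. His proof rests on Krylov's method of shaking the coefficients \cite{krylov1999,krylov2000}, in the analytic form of Barles and Jakobsen \cite{bj} and Jakobsen, Karlsen and La Chioma \cite{jkl}. It quotes the dynamic programming principle, the viscosity characterization of two value functions, a continuous dependence theorem for integro-differential equations, and the stability of viscosity sub-solutions under convex combinations and limits.

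For diffusions, shaking can also be done without viscosity solutions, by mollifying a discrete-time dynamic programming inequality. This is the work closest to ours; see Krylov \cite{krylov1999}, Jakobsen, Picarelli and Reisinger \cite{jpr} and, recently, Javeed and Milz \cite{jm}. The shaken dynamics still depend on the state. To obtain a sub-solution in this way one needs, besides a comparison with the original problem, a regularity estimate and a dynamic programming principle for those dynamics, and a bound on the truncation error of the time step.

We replace shaking by a penalty. The coefficients are evaluated at a point $p_t$ which the controller chooses freely, paying for its distance to the state. The state is then the initial point plus a stochastic integral that does not depend on that point. As a result, the new value function is Lipschitz by inspection. The one dynamic programming inequality we need follows from independence of increments, survives convolution, and can be differentiated at time zero. Only the comparison with the original problem requires an estimate, and this is one application of Gronwall's lemma. From stochastic calculus we use only It\^o's formula, the independent increments of the noise, and the solvability of the state equation under a constant control.

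The ingredients have precedents. Making the argument of the coefficients a control, and mollifying a dynamic programming inequality, are ideas of Krylov \cite{krylov1999,krylov2000}, who had earlier used convolution for Bellman equations with constant coefficients \cite{krylov1997}. Freeing the state variable at the price of a penalty is in the spirit of Clarke's decoupling principle in the calculus of variations \cite{clarke}. Our contribution is to use such a penalty to reduce the duality theorem to the constant-coefficient case.

Section 2 sets up the control problem and the two linear programs and states the theorem. It also explains two points where the formulation in \cite{serrano} needs care: the compensation of large jumps and the space of test functions. Section 3 contains the proof.

\section{The control problem and its LP formulation}

Fix a probability space with a filtration $\{\F_t\}_{t\ge0}$ satisfying the usual conditions. Let $\nu$ be a L\'evy measure on $E=\R^n\setminus\{0\}$. Let $W$ be a $d$-dimensional Brownian motion and $N$ a Poisson random measure with intensity $\nu(dz)\,dt$, both relative to $\{\F_t\}$, and put $\tilde N=N-\nu(dz)\,dt$. We call $(W,N)$ the \emph{noise}. Its increments after time $t$ form a copy of $(W,N)$ independent of $\F_t$, see \cite[Section II.6]{iw}.

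Let $U$ be a compact metric space and $c>0$ a discount rate. The state equation is
\begin{equation}\label{sde}
dX_t=b(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dW_t+\int_E\eta(X_{t-},u_{t-},z)\,\tilde N(dz,dt),
\end{equation}
with $X_0=x\in\R^n$. Write $\U(x)$ for the set of adapted $U$-valued processes for which \eqref{sde} is well defined and has a unique strong solution $X^{x,u}$. The cost and the value function are
\[
\calJ(x,u):=\Exp\int_0^\infty e^{-ct}h(X^{x,u}_t,u_t)\,dt,\qquad V(x):=\inf_{u\in\U(x)}\calJ(x,u).
\]

The functions $b,\sigma,\eta,h$ are Borel. Let $\abs{\varphi}_1$ be the sum of the supremum norm and the Lipschitz constant of $\varphi$, with the Euclidean norm on vectors and matrices. The assumptions are those of \cite{serrano}: for some $m,K>0$ and all $u\in U$, $z\in E$,
\begin{gather}
\int_{\abs z\ge1}e^{m\abs z}\,\nu(dz)<\infty,\tag{A1}\label{A1}\\
\abs{b(\cdot,u)}_1+\abs{\sigma(\cdot,u)}_1+\abs{h(\cdot,u)}_1\le K,\tag{A2}\label{A2}\\
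\abs{\eta(\cdot,u,z)}_1\le Kk(z),\qquad k(z):=\abs z\mathbf 1_{\{\abs z<1\}}+e^{m\abs z}\mathbf 1_{\{\abs z\ge1\}}.\tag{A3}\label{A3}
\end{gather}
The generator of \eqref{sde} is $A^u+J^u$, where
\begin{align*}
A^uf(x)&:=\seq{b(x,u),Df(x)}+\tfrac12\Tr[\sigma\sigma^*(x,u)D^2f(x)],\\
J^uf(x)&:=\int_E\bigl\{f(x+\eta(x,u,z))-f(x)-\seq{\eta(x,u,z),Df(x)}\bigr\}\,\nu(dz).
\end{align*}
Since $\int_E(k\wedge k^2)\,d\nu<\infty$, these functions are bounded when $f$ belongs to the space $\calD_0$ of $\calC^2$ functions with bounded first and second derivatives. We use two textbook facts.
\begin{enumerate}
\item[(F1)] For a constant control, \eqref{sde} has a unique strong solution from any time $s$ and any $\F_s$-measurable initial value. This is the existence theorem for Lipschitz coefficients \cite[Section 6.2]{applebaum}, since the compensator of the large jumps is a bounded Lipschitz drift.
\item[(F2)] Let $S$ be a L\'evy-It\^o process with bounded drift and diffusion coefficients, and with jump coefficient bounded by a multiple of $k(z)$. For $f\in\calD_0$, the integrals against $W$ and $\tilde N$ in It\^o's formula for $f(S_t)$ \cite[Section 4.4]{applebaum} are martingales. Indeed, $f$ is Lipschitz, so the Brownian and small-jump integrands are square integrable and the large-jump integrand is integrable.
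\end{enumerate}

The occupation measure of $u\in\U(x)$ is the measure on $\R^n\times U$ given by $\mu(B)=\Exp\int_0^\infty e^{-ct}\mathbf 1_B(X^{x,u}_t,u_t)\,dt$. For $f\in\calD_0$, (F2) gives $\Exp f(X_t^{x,u})=O(1+t)$. Applying It\^o's formula to $e^{-ct}f(X^{x,u}_t)$ and letting $t\to\infty$, we get
\begin{equation}\label{constraint}
\int_{\R^n\times U}[cf-(A^u+J^u)f](y)\,\mu(dy,du)=f(x).
\end{equation}

Let $\calC_{\rm b}^\infty$ be the space of bounded smooth functions with bounded derivatives of all orders. A \emph{test space} is any vector space $\calD\supset\calC^\infty_{\rm b}$ of $\calC^2$ functions of polynomial growth for which the integrals $J^uf(x)$ converge. Call $f\in\calD$ a \emph{sub-solution} if
\begin{equation}\label{hjb}
cf(y)-(A^u+J^u)f(y)\le h(y,u)\quad\text{for all }(y,u)\in\R^n\times U.\tag{HJB}
\end{equation}
The primal and dual programs are
\begin{align*}
\rho(x)&:=\inf\Bigl\{\int h\,d\mu:\ \mu\ge0\text{ is finite and satisfies \eqref{constraint} for all }f\in\calD\Bigr\},\\
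\rho^*(x)&:=\sup\{f(x):\ f\in\calD\text{ is a sub-solution}\}.
\end{align*}
Integrating \eqref{hjb} against a feasible $\mu$ shows that $\rho^*\le\rho$.

\begin{remark}
(i) In \cite{serrano} all jumps are compensated in the state equation, but only those with $\abs z<1$ are compensated in $J^u$. The two conventions must agree, for otherwise $A^u+J^u$ generates a different process. We compensate all jumps in both places. The other choice, compensating only the small jumps in both places, is also covered. It amounts to replacing $b$ by $b+\int_{\abs z\ge1}\eta\,d\nu$, which preserves \eqref{A2} with a larger $K$.

(ii) The test functions in \cite{serrano} are all $\calC^2$ functions of polynomial growth. Under \eqref{A1}--\eqref{A3} the integral $J^uf$ may diverge for some of them: take $n=m=1$, $\nu(dz)=e^{-2z}\mathbf 1_{\{z\ge1\}}dz$, $\eta=k(z)$ and $f(y)=y^2$. This is why we specify $\calD$. The choice does not affect the theorem below, whose sub-solutions lie in $\calC_{\rm b}^\infty$ and hence also in the class used in \cite{serrano}.
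\end{remark}

We prove the main theorem of \cite{serrano} (Theorem 2.1 there) in the following form.

\begin{theorem}\label{main}
Assume \eqref{A1}--\eqref{A3} and let $c>0$. For every $\eps>0$ there is a sub-solution $f_\eps\in\calC^\infty_{\rm b}$ with $f_\eps\ge V-\eps$ on $\R^n$. In particular, $V(x)\le\rho^*(x)$ for all $x\in\R^n$ and every test space $\calD$.
\end{theorem}

Whenever occupation measures satisfy \eqref{constraint} on $\calD$, as they do for $\calD=\calD_0$, we also have $\rho\le V$. The theorem then gives $V=\rho=\rho^*$.

\section{Penalization and regularization}

We first enlarge the control by a point of $\R^n$ at which the coefficients are evaluated.

\begin{definition}
A \emph{simple control} is a process $\alpha_t=(p_t,u_t)$ with values in a finite subset of $\R^n\times U$ and with the following property. For some deterministic times $0=t_0<\dots<t_l<t_{l+1}=\infty$, it is constant on each $[t_j,t_{j+1})$, and $\alpha_{t_j}$ is a measurable function of the noise up to time $t_j$. For such a control we put
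\[
Z^\alpha_t:=\int_0^tb(\alpha_s)\,ds+\int_0^t\sigma(\alpha_s)\,dW_s+\int_0^t\!\!\int_E\eta(\alpha_{s-},z)\,\tilde N(dz,ds).
\]
\end{definition}

For a constant control $a\in\R^n\times U$, the process $Z^a$ is a L\'evy process. In general $Z^\alpha$ is pieced together from increments of finitely many of these. Applying (F1) finitely many times shows that the component $u$ of a simple control belongs to $\U(x)$ for every $x$.

Let $\theta(y):=\abs y\wedge1$. For $M>0$ and $a=(p,u)$, define the penalized running cost
\[
g(y,a):=h(y,u)+M\theta(y-p),
\]
and set
\[
I_M(x,\alpha):=\Exp\int_0^\infty e^{-ct}g(x+Z^\alpha_t,\alpha_t)\,dt,\qquad V_M(x):=\inf_{\alpha\text{ simple}}I_M(x,\alpha).
\]
With $\Lambda:=K+M$, each $g(\cdot,a)$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz. Since $Z^\alpha$ does not depend on $x$, the functions $I_M(\cdot,\alpha)$ and $V_M$ are bounded by $\Lambda/c$ and are $(\Lambda/c)$-Lipschitz.

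When the penalty is large, the controller gains little from the extra freedom.

\begin{lemma}\label{penalty}
For every $\eps>0$ there is $M>0$ such that $V\le V_M+\eps$ on $\R^n$.
\end{lemma}

\begin{proof}
Fix $x$ and a simple control $\alpha=(p,u)$. Put
\[
X:=X^{x,u},\quad Y:=x+Z^\alpha,\quad q_t:=\theta(Y_t-p_t),\quad Q:=\Exp\int_0^\infty e^{-ct}q_t\,dt.
\]
The large jumps may have only a first moment, so we estimate $X-Y$ in $L^1$. For $\delta\in(0,1]$ let $\psi(y):=(\delta^2+\abs y^2)^{1/2}$. Then $\psi\in\calD_0$, $\abs{D\psi}\le1$, $D^2\psi\le\psi^{-1}\mathrm{Id}$ and
\begin{equation}\label{psi}
\psi(y+\zeta)-\psi(y)-\seq{\zeta,D\psi(y)}\le\min\Bigl\{\frac{\abs\zeta^2}{2\psi(y)},\,2\abs\zeta\Bigr\}.
\end{equation}
The first bound in \eqref{psi} follows from the concavity of the square root, and the second from $\abs{D\psi}\le1$.

Write $\psi_t:=\psi(X_t-Y_t)$ and $r_t:=\theta(X_t-p_t)$, so that $r_t\le\psi_t+q_t$. By \eqref{A2} and \eqref{A3}, the drift and diffusion coefficients of $X-Y$ are bounded by $2Kr_t$, and its jump coefficient by $2Kr_{t-}k(z)$. Apply It\^o's formula, using the first bound in \eqref{psi} for $\abs z<1$ and the second for $\abs z\ge1$. For a constant $C$ depending only on $K$, $m$ and $\nu$, the drift of $\psi_t$ is at most
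\[
C\Bigl(r_t+\frac{r_t^2}{\psi_t}\Bigr)\le C\Bigl(2\psi_t+3q_t+\frac{q_t^2}{\psi_t}\Bigr)\le L\Bigl(\psi_t+\frac{q_t}{\delta}\Bigr),\qquad L:=4C.
\]
Here we used $q_t\le1$ and $\psi_t\ge\delta$. The leftmost expression is bounded, so $\Exp\psi_t$ is locally bounded by (F2). For $t\le T$ we have $\int_0^t\Exp q_s\,ds\le e^{cT}Q$, and hence
\[
\Exp\psi_t\le\delta+\frac{Le^{cT}}{\delta}\,Q+L\int_0^t\Exp\psi_s\,ds.
\]
By Gronwall's lemma, $\Exp\abs{X_t-Y_t}\le\Exp\psi_t\le e^{LT}(\delta+Le^{cT}Q/\delta)$ on $[0,T]$. Using the Lipschitz bound on $h$ before time $T$ and its supremum bound afterwards, we obtain
\begin{align*}
\calJ(x,u)-I_M(x,\alpha)&=\Exp\int_0^\infty e^{-ct}[h(X_t,u_t)-h(Y_t,u_t)]\,dt-MQ\\
&\le\frac{2K}{c}e^{-cT}+\frac Kc e^{LT}\delta+\Bigl(\frac{KLe^{(L+c)T}}{c\,\delta}-M\Bigr)Q.
\end{align*}
Choose $T$, and then $\delta$, so that each of the first two terms is at most $\eps/2$. Then choose $M$ so that the last term vanishes. These choices do not depend on $x$ or $\alpha$. Thus $V(x)\le\calJ(x,u)\le I_M(x,\alpha)+\eps$, and we take the infimum over $\alpha$.
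\end{proof}

The second lemma bounds $V_M$ by the cost of holding a constant control up to time $t$ and optimizing afterwards.

\begin{lemma}\label{hold}
For all $M>0$, $x\in\R^n$, $a\in\R^n\times U$ and $t>0$,
\begin{equation}\label{dp}
V_M(x)\le\Exp\Bigl[\int_0^te^{-cs}g(x+Z^a_s,a)\,ds+e^{-ct}V_M(x+Z^a_t)\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Take a minimizing sequence of simple controls for each point of $\mathbb Q^n$, and list all these controls as $\alpha^1,\alpha^2,\dots$. The functions $v_j:=\min_{i\le j}I_M(\cdot,\alpha^i)$ decrease to a Lipschitz function that equals $V_M$ on $\mathbb Q^n$, hence everywhere.

Let $(\hat\alpha^i,\hat Z^i)$ be the pair $(\alpha^i,Z^{\alpha^i})$ computed from the increments of the noise after time $t$. It has the same law as $(\alpha^i,Z^{\alpha^i})$ and is independent of $\F_t$. Fix $j$, put $\xi:=x+Z^a_t$, and let $\iota$ be the least $i\le j$ with $I_M(\xi,\alpha^i)=v_j(\xi)$. Define
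\[
\alpha_s:=a\quad(0\le s<t),\qquad\alpha_{t+s}:=\hat\alpha^\iota_s\quad(s\ge0).
\]
This control is simple, because $\iota$ is a finitely valued measurable function of the noise up to time $t$. Moreover $x+Z^\alpha_{t+s}=\xi+\hat Z^\iota_s$. Conditioning on $\F_t$ therefore gives
\[
V_M(x)\le I_M(x,\alpha)=\Exp\Bigl[\int_0^te^{-cs}g(x+Z^a_s,a)\,ds+e^{-ct}v_j(\xi)\Bigr].
\]
Let $j\to\infty$ and use bounded convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{penalty}, fix $M$ with $V\le V_M+\eps/2$. Let $\phi$ be a smooth probability density supported in the ball of radius $\kappa:=c\eps/(4\Lambda)$ about the origin, and put $f:=V_M*\phi$. Then $f\in\calC_{\rm b}^\infty$ and $\abs{f-V_M}\le\Lambda\kappa/c=\eps/4$.

Fix $x\in\R^n$ and $u\in U$, and take $a:=(x,u)$. Write \eqref{dp} at the point $x-y$, with this same $a$ for every $y$, and integrate against $\phi(y)\,dy$. Since $g(\cdot,a)$ is $\Lambda$-Lipschitz, Fubini's theorem gives
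\begin{equation}\label{smooth}
f(x)\le\int_0^te^{-cs}\bigl[\Exp g(x+Z^a_s,a)+\Lambda\kappa\bigr]\,ds+e^{-ct}\,\Exp f(x+Z^a_t).
\end{equation}
Let $G$ be the operator $A^u+J^u$ with its coefficients frozen at $x$. By It\^o's formula and (F2),
\[
\Exp f(x+Z^a_t)=f(x)+\int_0^t\Exp\,Gf(x+Z^a_s)\,ds.
\]
The functions $Gf$ and $g(\cdot,a)$ are bounded and continuous, and their values at $x$ are $(A^u+J^u)f(x)$ and $h(x,u)$. Also $Z_s^a\to0$ almost surely as $s\downarrow0$. Subtracting $f(x)$ in \eqref{smooth}, dividing by $t$ and letting $t\downarrow0$, we find
\[
0\le h(x,u)+\Lambda\kappa+(A^u+J^u)f(x)-cf(x).
\]
Since $x$ and $u$ were arbitrary, $f_\eps:=f-\Lambda\kappa/c$ satisfies \eqref{hjb}. Finally, $f_\eps\ge V_M-\eps/2\ge V-\eps$.
\end{proof}

\end{document}
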